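\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Limiting Distribution and Logarithmic Bias of\\ Maximum Projection and Minimum Energy Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimum energy designs give deterministic samples from an unnormalized density. Their projections can be improved by measuring distance with the product of the coordinate differences, which leads to the maximum projection (MaxPro) criterion and to its weighted and maximin versions. The existing limit theory excludes this distance. In this article, we prove that MaxPro designs are asymptotically uniform in every fixed dimension $p$, and that for a range of exponents their weighted versions converge to any continuous positive target. The convergence is very slow in high dimensions. For typical $n$ and $p$ with $p\lesssim\log n\lesssim p^{3/2}/\sqrt{\log p}$, the marginals of an $n$-run MaxPro design have error of exact order $p/\log n$, and the upper bound needs no restriction on the range. When $\log n=o(p)$, the marginals converge to the arcsine law. For every smooth target and every exponent, a fixed bias remains at nearly all run sizes up to any given exponential in $p$. In contrast, in two dimensions the unweighted maximin design has the optimal discrepancy order $(\log n)/n$.
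\end{abstract}

\section{Introduction}

When a density is expensive to evaluate, integrals against it must be estimated from few points, and it is natural to choose the points by optimization. The minimum energy design (MED) of \citet{JDTW} does so using only the unnormalized density. With the Euclidean distance, however, an MED for a flat density can resemble a grid and project poorly. \citet{JWGLT} therefore introduced a family of distances $d_s$ and proved convergence to the target for every $s>0$. The member that guarantees distinct projections is the limit $s=0$, the geometric mean of the coordinate differences. It also underlies the widely used maximum projection (MaxPro) design of \citet{JGB}. Their convergence theorem does not reach $s=0$. They left the integration error of these designs open, with the suggestion that it may improve on Monte Carlo.

For illustration, consider the integrand
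\begin{equation}\label{eq:G}
G(\bm x)=\frac1p\sum_{l=1}^p\Big(x_l-\frac12\Big)^2-\frac1{12},\qquad \bm x\in[0,1]^p,
\end{equation}
whose integral is zero. Monte Carlo estimates it with root mean squared error $(180np)^{-1/2}$. We will show that the average of $G$ over a MaxPro design tends to $1/24$ when $n\to\infty$ and $\log n=o(p)$. Once $\log n$ exceeds $p$, the average typically decays like $p/\log n$, at least until $\log n$ is nearly $p^{3/2}$. Thus, in this range, reducing the error by a constant factor requires raising the run size to a power. The error does tend to zero for fixed $p$, but even this does not seem to have been proved before.

The closest theory is for hypersingular Riesz energies \citep{HS,BHS}, where the interactions are local and optimal configurations in neighboring cells can be joined. The product kernel is singular on whole hyperplanes, so distant cells interact strongly and a different argument is needed. The tendency of MaxPro designs to favor the boundary was noticed by \citet{JGB}. \citet{VM} demonstrated numerically that MaxPro Latin hypercubes give biased integrals, and proposed a periodic criterion. \citet{He} constructed lattice designs whose product distances have the optimal order when $p$ is a power of two, and \citet{BNR} studied minimizers of tensor product energies on the torus. We know of no earlier result on the limiting distribution of MaxPro designs or on the size of their bias.

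Section 2 sets up the criteria. Section 3 gives the limiting distribution, and Section 4 gives the rates of convergence, including the main result. Section 5 treats nonuniform targets in high dimensions, and Section 6 lists what remains open. Complete proofs follow in the supplementary materials.

\section{Product-Distance Minimum Energy Designs}

Let $\bm D=\{\bm x_1,\ldots,\bm x_n\}\subset[0,1]^p$, and let $f$ be continuous and positive on the cube. Put
\[
V(\bm x,\bm y)=\prod_{l=1}^p|x_l-y_l|,\qquad P_f(\bm x,\bm y)=\sqrt{f(\bm x)f(\bm y)}\,V(\bm x,\bm y).
\]
For $1<\alpha<\infty$, define
\[
E_f(\bm D)=\sum_{i<j}P_f(\bm x_i,\bm x_j)^{-\alpha},\quad \psi_\alpha(\bm D)=E_f(\bm D)^{-1/\alpha},\quad \psi_\infty(\bm D)=\min_{i<j}P_f(\bm x_i,\bm x_j).
\]
For $\alpha\in(1,\infty]$, a global maximizer of $\psi_\alpha$ will be called an \emph{$\alpha$-design for $f$}. It does not depend on the normalization of $f$. The case $\alpha=\infty$ is the design $MED_0$ of \citet{JWGLT}. The case $\alpha=2$, $f=1$ is the MaxPro design. Note that
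\begin{equation}\label{eq:psi}
n^{-2}\psi_\infty(\bm D)\le\psi_\alpha(\bm D)\le\psi_\infty(\bm D).
\end{equation}

For $f=1$ and finite $\alpha$, write $E$ for the energy and $\cE_p(n)$ for its minimum, with $\cE_p(0)=\cE_p(1)=0$. The following estimate is used throughout. What matters is that its constants are only exponential in $p$.

\begin{lemma}\label{L1}
There is an absolute constant $A\ge1$ such that, for all $p\ge1$ and $n\ge2$, some $n$-point design has $V(\bm x_i,\bm x_j)\ge A^{-p}/n$ for all $i\ne j$. For $1<\alpha<\infty$, there is a constant $C$ depending only on $\alpha$ such that
\[
C^{-p}\le\frac{\cE_p(n)}{n^{1+\alpha}\,(1+p^{-1}\log n)^{p-1}}\le C^p .
\]
\end{lemma}

The upper bound uses number fields of bounded root discriminant, a device familiar from sphere packing \citep{LT}. The lower bound averages over dyadic boxes of all shapes, as in \citet{Roth}.

\section{LIMITING DISTRIBUTION}

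\begin{theorem}\label{T1}
Fix $p\ge2$ and $1<\alpha<\infty$.
\begin{enumerate}
\item[(a)] As $n\to\infty$, $\cE_p(n)/\{n^{1+\alpha}(\log n)^{p-1}\}$ converges to a finite positive limit.
\item[(b)] Let $\Omega\subset[0,1]^p$ be compact, with positive volume and a boundary of volume zero. Suppose that $f$ is a product of univariate functions, or that $\alpha(p-2)<p-1$. Then the empirical distributions of the minimizers of $E_f$ over $n$-point subsets of $\Omega$ converge weakly to the distribution on $\Omega$ with density proportional to $f$.
\end{enumerate}
\end{theorem}

In particular, MaxPro designs are asymptotically uniform in every dimension, on the cube and on constrained regions. For an arbitrary target, part (b) allows every finite $\alpha>1$ when $p=2$, and $1<\alpha<1+1/(p-2)$ when $p\ge3$. So in each dimension there is an MED that has distinct projections and converges to any given continuous positive posterior.

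The proof of (a) avoids joining designs together. It looks at one large optimal design through small boxes of every shape, and compares what each box contains with a smaller optimal design.

\section{RATE OF CONVERGENCE}

In this section $f=1$. Let $\Delta_d(\bm D)$ be the largest star discrepancy among the $d$-dimensional coordinate projections of $\bm D$. Thus $\Delta_1$ is the largest Kolmogorov distance between a marginal and the uniform distribution. Let $b(\bm D)$ be the average of (\ref{eq:G}) over $\bm D$. By Koksma's inequality, $|b(\bm D)|\le\Delta_1(\bm D)/2$.

\subsection{MaxPro Designs}

The minimal energy may behave irregularly at special run sizes, so we describe typical ones by drawing $\log n$ at random. The designs themselves are deterministic.

\begin{theorem}\label{T2}
For each $n$ and $p$, let $\bm D$ be any $n$-point MaxPro design in $[0,1]^p$. Let $L\ge1$ and $n=\lfloor e^U\rfloor$, where $U$ is uniform on $[L,2L]$.
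\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $1\le d\le p$,
\[
\E\,\Delta_1(\bm D)\le C\,\frac pL,\qquad \E\,\Delta_d(\bm D)\le C\sqrt{\frac{dp}{L}} .
\]
\item[(b)] For every $\delta\in(0,1)$ there is a $c>0$ with the following property. Let $p_0\ge2$ be an integer, let $p_0\le L\le c\,p_0^{3/2}/\sqrt{\log p_0}$, and let $p$ be uniform on $\{p_0+1,\ldots,2p_0\}$ and independent of $U$. Then, with probability at least $1-\delta$,
\[
c\,\frac{p}{\log n}\le b(\bm D)\le\Delta_1(\bm D)\le\frac1c\,\frac{p}{\log n}.
\]
\end{enumerate}
\end{theorem}

Part (b) identifies the order of the error and also its sign: the design is overdispersed. The idea of the proof is as follows. Suppose that $b(\bm D)\le\eta$. We discard some points and push the rest slightly toward the boundary. After this, the energy is controlled by pairs whose mean squared coordinate difference is $O(\eta)$. Deleting a coordinate then multiplies the energy by $O(\eta)$. But Lemma \ref{L1} shows that, on average over the dimension, deleting a coordinate multiplies the minimal energy by a factor of order $p/\log n$. Hence $\eta$ must be at least of that order. Deleting coordinates is the analogue of puncturing a code.

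\subsection{Maximin Designs in Two Dimensions}

In the plane, the question of \citet{JWGLT} about $MED_0$ has the best possible answer.

\begin{theorem}\label{T3}
For $p=2$, $f=1$ and every $n\ge2$, every $MED_0$ satisfies
\[
\Delta_2(\bm D)\le(4\log n+9)/n .
\]
\end{theorem}

No point sets have star discrepancy of smaller order \citep{Schmidt}. The proof bounds the number of points with pairwise $V\ge1$ in a rectangle of area $W$. The leading term $W/\sqrt5$, and its connection with areas of triangles, go back to \citet{Smith}. \citet[Theorem 15]{BD} give the bound $W/\sqrt5+\sqrt{2W}+1$. We reduce the remainder to $O(\log W)$, which is what Theorem \ref{T3} requires.

\section{HIGH DIMENSIONS}

We now allow a nonuniform target and any $\alpha\in(1,\infty]$, so that $MED_0$ is included.

\subsection{Subexponential Run Sizes}

In applications, $n$ is usually a modest multiple of $p$. Let $\phi$ be continuous and positive on $[0,1]$. The functional
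\[
I(\mu)=\iint\log\big\{\sqrt{\phi(s)\phi(t)}\,|s-t|\big\}\,d\mu(s)\,d\mu(t)
\]
has a unique maximizer $\mu_\phi$ among probability measures on $[0,1]$, and its maximum is finite \citep[Theorem I.1.3]{ST}. This is the weighted equilibrium measure.

\begin{theorem}\label{T4}
Let $f(\bm x)=\prod_l\phi(x_l)$ and $\alpha\in(1,\infty]$. Suppose that $n\to\infty$ and $(\log n)/p\to0$. Then, for any $\alpha$-designs for $f$, the L\'evy distance between the $l$th marginal and $\mu_\phi$, averaged over $l=1,\ldots,p$, tends to zero.
\end{theorem}

For $\phi=1$, $\mu_\phi$ is the arcsine law, so $b(\bm D)\to1/8-1/12=1/24$. Thus MaxPro designs acquire the marginals that \citet{DP} imposed deliberately for prediction. If $\phi$ is a normal density with mean $1/2$ and standard deviation $\sigma\le1/4$, then $\mu_\phi$ is the semicircle law on $[1/2-2\sigma,1/2+2\sigma]$, and the design loses the tails. The proof combines the averaging argument of \citet{Plotkin} with the classical theory of Fekete points.

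\subsection{Exponential Run Sizes}

The bias is not peculiar to product targets. Let $v(t)=t(1-t)(t-1/2)$, and define
\[
G_f(\bm x)=-\frac1{3p}\sum_{l=1}^p\big\{v'(x_l)+v(x_l)\,\partial_l\log f(\bm x)\big\},\qquad b_f(\bm D)=\frac1n\sum_{i=1}^nG_f(\bm x_i).
\]
This is a Stein test function in the sense of \citet{GM}. Integration by parts gives $\int G_ff=0$, and $G_f=G$ when $f=1$. Call $f$ \emph{$M$-smooth} if $\log f$ is twice continuously differentiable on the cube, and its first partial derivatives and the operator norm of its Hessian are bounded by $M$. For example, a normal density centered in the cube is $M$-smooth if the absolute row sums of its precision matrix are at most $M$. For any $M$-smooth $f$ we have $|G_f|\le(1+M)/6$, so Monte Carlo integrates $G_f$ with error $O(n^{-1/2})$ uniformly in $p$.

\begin{theorem}\label{T5}
For all $M\ge0$ and $R\ge1$, there are $c,C>0$ such that the following holds for every $p$, every $M$-smooth $f$ and every $\alpha\in(1,\infty]$. For all $u\in[1,Rp]$ outside a set of Lebesgue measure at most $C$, every $\alpha$-design for $f$ with $\lfloor e^u\rfloor$ points satisfies $b_f(\bm D)>c$.
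\end{theorem}

The measure of the exceptional set stays bounded as $p$ grows. Together, Theorems \ref{T2}(a) and \ref{T5} give a sharp threshold: at typical run sizes, the low-dimensional projections of MaxPro designs become uniform if and only if $(\log n)/p\to\infty$.

\section{CONCLUSIONS}

The product distance prevents points from coinciding in projections, and under the conditions of Theorem \ref{T1} it gives the correct limiting distribution. It does not remove the curse of dimensionality. For smooth targets in high dimensions, equally weighted averages over these designs remain biased even with exponentially many runs. This supports correcting the marginals, reweighting the points, or following the design with Markov chain sampling when the goal is integration.

The results have limits. They concern global optimizers without a Latin hypercube constraint, and the constants are not meant for numerical use. Theorems \ref{T2} and \ref{T5} allow exceptional sizes. We expect the order $1/\log n$ to be exact for MaxPro designs in fixed dimension too, but there we have proved only the upper bound. We have also not determined the discrepancy of $MED_0$ for fixed $p\ge3$, or whether the restriction on $\alpha$ in Theorem \ref{T1}(b) is necessary.

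\begin{center}
{\Large\bf SUPPLEMENTARY MATERIALS}
\end{center}

All boxes are parallel to the axes. Deleting points does not increase the energy. Rescaling the coordinates shows that
\begin{equation}\label{eq:scale}
\text{$m$ points in a box $B$ have energy at least } |B|^{-\alpha}\cE_p(m).
\end{equation}
For $\bm k\in\{0,1,\ldots\}^p$ with $|\bm k|=\sum_lk_l=\ell$, cutting the $l$th side of the cube into $2^{k_l}$ equal intervals gives a \emph{partition of order $\ell$}. There are $S_\ell=\binom{\ell+p-1}{p-1}$ of these, and for $p\ge2$,
\begin{equation}\label{eq:binom}
\{1+\ell/(p-1)\}^{p-1}\le S_\ell\le e^{p-1}\{1+\ell/(p-1)\}^{p-1}.
\end{equation}
Two points can share a cell only if $k_l\le\lfloor\log_2(1/|x_l-y_l|)\rfloor$ for every $l$. Counting the possible slacks in these inequalities shows that they share a cell in at most
\begin{equation}\label{eq:mult}
S_j\ \text{ partitions of order }\ell,\qquad j=\big\lfloor\log_2\{2^{-\ell}/V(\bm x,\bm y)\}\big\rfloor ,
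\end{equation}
and in none if $j<0$.

\subsection*{Proof of Lemma \ref{L1}}

There is a real quadratic field with an infinite Hilbert $2$-class field tower \citep{GS,Roq}. Consequently, there is an absolute constant $A$ such that, for every power of two $q$, some totally real field of degree $q$ has discriminant at most $A^q$. Take $p\le q<2p$. The ring of integers embeds as a lattice in $\mathbb R^q$ of covolume at most $A^p$. Distinct lattice points have $V\ge1$, because the norm of their difference is a nonzero integer. By averaging, some translate of a cube of volume $nA^p$ contains at least $n$ lattice points. Rescale it to the unit cube and drop $q-p$ coordinates, which does not decrease $V$. This gives a design with $V\ge\sigma:=A^{-p}/n$.

A box of volume $w$ with a point $\bm x$ of this design at a corner contains at most $w/\sigma$ other design points, as we see by ordering them along one axis. So at most $2^{p-|\bm k|}/\sigma$ points $\bm y$ satisfy $2^{-k_l-1}<|x_l-y_l|\le2^{-k_l}$ for all $l$. There are none if $|\bm k|>J:=\lfloor\log_2(1/\sigma)\rfloor$, and each contributes at most $2^{\alpha(|\bm k|+p)}$. Therefore
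\[
E\le n\,2^{(1+\alpha)p}\sigma^{-1}\sum_{j\le J}S_j2^{(\alpha-1)j}\le C^p\,n\,\sigma^{-\alpha}S_J ,
\]
and (\ref{eq:binom}) gives the upper bound.

For the lower bound, take any design and $\ell=\lfloor\log_2n\rfloor-1$. In each partition of order $\ell$, at least $n-2^\ell\ge n/2$ pairs share a cell. In (\ref{eq:mult}) we have $S_j\le2^{j+p}\le2^p(2^\ell V)^{-\alpha}$. Hence $nS_\ell/2\le2^{p-\alpha\ell}E$. Now use $2^\ell>n/4$ and (\ref{eq:binom}). \qed

\subsection*{A Superadditivity Lemma}

\begin{lemma}\label{L2}
Let $1<\alpha<\infty$ and $h(N)=\cE_p(N+1)^{1/(1+\alpha)}$. Let $t_0<\cdots<t_N$ be the ordered values of one coordinate in a minimizer of $E$ with $N+1$ points. Then $t_0=0$, $t_N=1$, and
\[
t_{b}-t_{a}\ge h(b-a)/h(N)\qquad(0\le a\le b\le N).
\]
In particular, $h(m)+h(N-m)\le h(N)$ for $0\le m\le N$.
\end{lemma}

\begin{proof}
Fix the other coordinates and regard $E$ as a function of the gaps $\gamma_k=t_k-t_{k-1}>0$. It is homogeneous of degree $-\alpha$. By optimality, the gaps sum to one and minimize $E\cdot(\sum_k\gamma_k)^\alpha$. Differentiating in $\gamma_k$ gives
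\[
\sum_{i<k\le j}\frac{V(\bm x_i,\bm x_j)^{-\alpha}}{t_j-t_i}=E .
\]
Multiply by $\gamma_k$ and sum over $a<k\le b$. Every pair with $a\le i<j\le b$ receives its full weight, so these $b-a+1$ points have energy at most $(t_b-t_a)h(N)^{1+\alpha}$. By (\ref{eq:scale}), their energy is at least $(t_b-t_a)^{-\alpha}h(b-a)^{1+\alpha}$.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}

Here constants may depend on $p$ and $\alpha$. Write $\cE=\cE_p$ and $e(n)=\cE(n)/n^{1+\alpha}$.

\medskip\noindent\emph{Part (a).} For $m\ge2$ and $k\ge1$, Lemma \ref{L2} gives $h(k-1)\ge\lfloor(k-1)/(m-1)\rfloor h(m-1)$. Hence, for all $k\ge0$,
\begin{equation}\label{eq:minor}
\cE(k)\ge e(m)\,(k-m)_+^{1+\alpha}.
\end{equation}
Fix a large $m$, and put $\lambda=\log m$ and $\tau=\lambda^{-p}$. For large $n$, choose $\ell$ so that $\bar m=n2^{-\ell}\in[m\lambda,2m\lambda)$. Take an optimal $n$-point design, and call a pair \emph{close} if $nV<\tau$. Let
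\[
\omega=\{\log_2(2m\lambda/\tau)+p\}^{p-1}/(p-1)! .
\]
By (\ref{eq:mult}), a pair that is not close shares a cell in at most $\omega$ partitions of order $\ell$. A close pair does so in at most $\omega\{\tau/(nV)\}^\alpha$ of them, because $(1+a^{-1}\log_2z)^{p-1}\le z^\alpha$ for all $z\ge1$ when $a$ is large.

In each partition separately, delete one point from every close pair that shares a cell. By Lemma \ref{L1}, for large $n$ the total number of deletions is at most
\[
\omega\tau^\alpha n^{-\alpha}\cE(n)\le C\,nS_\ell/\lambda,
\]
where $C$ does not depend on $m$. Thus the $2^\ell S_\ell$ cells retain at least $\bar m(1-C/\lambda)$ points on average. Sum the energies of the retained points over all the cells. Each pair is counted at most $\omega$ times. By (\ref{eq:scale}), (\ref{eq:minor}) and Jensen's inequality,
\[
\omega\,\cE(n)\ge S_\ell\,2^{(1+\alpha)\ell}e(m)\{\bar m(1-C/\lambda)-m\}^{1+\alpha}\ge S_\ell\,n^{1+\alpha}e(m)\Big(1-\frac{C+1}{\lambda}\Big)^{1+\alpha}.
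\]
We have $S_\ell\sim(\log_2n)^{p-1}/(p-1)!$ as $n\to\infty$, and $\omega\sim(\log_2m)^{p-1}/(p-1)!$ as $m\to\infty$. Letting first $n$ and then $m$ tend to infinity gives
\[
\liminf_n\frac{e(n)}{(\log n)^{p-1}}\ge\limsup_m\frac{e(m)}{(\log m)^{p-1}}.
\]
The limit is finite and positive by Lemma \ref{L1}.

\medskip\noindent\emph{Part (b).} Normalize $\int_\Omega f=1$, and let $\cE_f(n)$ be the minimum of $E_f$ on $\Omega$. By (a), $\cE(m)/\cE(n)=(m/n)^{1+\alpha}+o(1)$, uniformly for bounded $m/n$. We first show that it suffices to prove
\begin{equation}\label{eq:upper}
\limsup_n\cE_f(n)/\cE(n)\le1 .
\end{equation}
Fix a grid of cubes $Q$, and keep those that meet $\Omega$. Let $\pi_Q=|Q|\sup_Qf$ and $Z=\sum_Q\pi_Q$. Let $a_Q$ be the proportion of a minimizer lying in $Q$. By (\ref{eq:scale}) and (\ref{eq:upper}), $\sum_Qa_Q^{1+\alpha}\pi_Q^{-\alpha}\le1+o(1)$. Jensen's inequality gives $\sum_Qa_Q\log(a_Q/\pi_Q)\le o(1)$. By Pinsker's inequality,
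\[
\Big(\sum_Q|a_Q-\pi_Q/Z|\Big)^2\le2\log Z+o(1).
\]
As the mesh tends to zero, $Z\to1$, and weak convergence follows.

For $f=1$ on the whole cube, (\ref{eq:upper}) is trivial, so the unweighted minimizers are asymptotically uniform. By (\ref{eq:scale}), each grid cube $Q$ then contains energy at least $\{|Q|-o(1)\}\cE(n)$, and these bounds exhaust the total. Therefore the probability measure giving mass $V(\bm x_i,\bm x_j)^{-\alpha}/\cE(n)$ to $(\bm x_i,\bm x_j)$, $i<j$, converges weakly to the uniform distribution on the diagonal.

Suppose that $f=\kappa\prod_lf_l$, where the $f_l$ are probability densities on $[0,1]$. Let $F$ apply their distribution functions coordinatewise. Then $F(\Omega)$ has volume $1/\kappa$ and a null boundary. Moreover,
\[
P_f(\bm x,\bm y)=\kappa\,V(F\bm x,F\bm y)\,w(F\bm x,F\bm y),
\]
where $w$ is continuous, positive, and equal to one on the diagonal. Take an unweighted minimizer with $N=\lceil(1+\epsilon)\kappa n\rceil$ points. For large $n$, at least $n$ of them lie in $F(\Omega)$. By the previous paragraph, their preimages have weighted energy at most
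\[
\kappa^{-\alpha}\{\kappa^{-1}+o(1)\}\cE(N)=\{(1+\epsilon)^{1+\alpha}+o(1)\}\cE(n).
\]
This proves (\ref{eq:upper}) for product targets.

Now suppose that $\alpha(p-2)<p-1$. Choose a grid so fine that the cubes $Q\subset\Omega$ have $Z'=\sum_Q\pi'_Q\ge1-\epsilon$, where $\pi'_Q=|Q|\inf_Qf$. In each such cube, center an unweighted minimizer with $\lceil(1+\epsilon)n\pi'_Q/Z'\rceil$ points, scaled to $1-\epsilon$ times the side of $Q$. Translate these copies independently, with each coordinate of the translation uniform on $[-\epsilon/4,\epsilon/4]$ times the side. The total weighted energy within cubes is at most $\{1+C\epsilon+o(1)\}\cE(n)$.

For two points in different cubes, one coordinate difference is bounded away from zero. The other $p-1$ are independent with bounded densities. Hence
\[
\Pr(V\le y)\le C'y\{\log(e/y)\}^{p-2},\qquad 0<y\le1,
\]
with $C'$ independent of $n$. Let $\theta=1/\log\log n$ and $y_0=\theta/\{n(\log n)^{p-2}\}$. The expected number of such pairs with $V<y_0$ is $O(\theta n)=o(n)$. The expected energy of the other such pairs is
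\[
O\{n^2y_0^{1-\alpha}(\log n)^{p-2}\}=O\{\theta^{1-\alpha}n^{1+\alpha}(\log n)^{\alpha(p-2)}\}=o\{\cE(n)\}.
\]
By Markov's inequality, some choice of translations achieves both orders. Delete one point from each pair of the first kind. At least $n$ points remain, and (\ref{eq:upper}) follows as $\epsilon\to0$. \qed

\subsection*{Proof of Theorem \ref{T2}(a)}

Here $\alpha=2$ and all constants are absolute. Let $N=n-1$ and
\[
\theta_N=\max_{0\le m\le N}\{m/N-h(m)/h(N)\},\qquad \theta=\theta_N+1/n .
\]
Lemma \ref{L2}, applied to both $t_m-t_0$ and $t_N-t_m$, gives $|t_m-m/N|\le\theta_N$. Thus $\Delta_1\le\theta$.

Next, let $B_0$ be an anchored box that restricts $d$ coordinates, and split its complement into boxes $B_1,\ldots,B_d$. It suffices to treat the case where all the volumes $w_j=|B_j|$ are positive. Let $n_j$ be the counts, and put $a_j=\{\cE_p(n_j)/\cE_p(n)\}^{1/3}$. Then $a_j\ge n_j/n-\theta$. By (\ref{eq:scale}) and the inequality $(1+t)^3\ge1+3t+2t^2$ for $t\ge-1$,
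\[
1\ge\sum_ja_j^3/w_j^2\ge1+3\Big(\sum_ja_j-1\Big)+2\sum_j(a_j-w_j)^2/w_j .
\]
Since $\sum_ja_j\ge1-2d\theta$, this gives $|a_0-w_0|\le\sqrt{3d\theta}$. It also gives $\sum_ja_j\le1$, whence $|a_0-n_0/n|\le d\theta$. As $\Delta_d\le1$, we obtain $\Delta_d\le3\sqrt{d\theta}$. So it is enough to prove $\E\,\theta_N\le Cp/L$. We may assume $L\ge2p$, since $\theta_N\le1$.

Define
\[
g(N)=\frac2{N(N+1)}\sum_{m=1}^Nh(m),\qquad r_N=\frac{h(N)}{Ng(N)}.
\]
Superadditivity gives $r_N\ge1$. For $N\ge2$, direct calculation gives
\[
g(N-1)/g(N)=1-2(r_N-1)/(N-1).
\]
Hence $\lambda_N:=\log\{g(N)/g(N-1)\}\ge0$ and $\log r_N\le N\lambda_N$. For $1\le m\le N$,
\[
\frac{h(m)}{h(N)}\ge\frac mN\,\frac{g(m)}{r_Ng(N)}\ge\frac mN\Big(1-N\lambda_N-\sum_{j=m+1}^N\lambda_j\Big),
\]
and therefore
\begin{equation}\label{eq:theta}
\theta_N\le N\lambda_N+\frac1N\sum_{j=2}^Nj\lambda_j .
\end{equation}
Also $h(\lceil N/2\rceil)/(N+1)\le g(N)\le h(N)/N$, so Lemma \ref{L1} gives
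\begin{equation}\label{eq:g}
\log g(N)=\tfrac13(p-1)\log(1+p^{-1}\log N)+O(p).
\end{equation}
The possible values of $N$ lie between $e^L/2$ and $e^{2L}$, and each has probability at most $1/(LN)$. Sum (\ref{eq:theta}), using $\sum_{N\ge k}N^{-2}\le2/k$, to get
\[
L\,\E\,\theta_N\le3\sum_{e^{L/2}<j\le e^{2L}}\lambda_j+4e^{-L/2}\sum_{2\le j\le e^{L/2}}\lambda_j .
\]
Both sums telescope. By (\ref{eq:g}), the first is $O(p)$ and the second is $O(p+L)$. The right side is thus $O(p)$. \qed

\subsection*{A Deformation Lemma}

Write $z(\bm x,\bm y)=p^{-1}\sum_l(x_l-y_l)^2$. For $0<\epsilon\le1$, let $T$ apply the map $t\mapsto t+\epsilon v(t)$ to each coordinate. Since $v(0)=v(1)=0$ and $-1/2\le v'\le1/4$, $T$ maps the cube onto itself. It multiplies each coordinate difference by a factor in $[1/2,5/4]$.

\begin{lemma}\label{L3}
Let $f$ be $M$-smooth and put $K=1+M$. Suppose that $b_f(\bm D)\le\eta$, where $0<\eta\le1$. Then $\bm D$ has a subset of at least $\eta n/(3K)$ points in which every pair satisfies
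\[
P_f(T\bm x,T\bm y)\ge P_f(\bm x,\bm y)\exp\big[p\epsilon\{z(\bm x,\bm y)/2-6\eta-K\epsilon/4\}\big].
\]
\end{lemma}

\begin{proof}
Keep the points with $G_f\le2\eta$. Since $G_f\ge-K/6$, their proportion $\kappa$ satisfies $\eta\ge-\kappa K/6+2\eta(1-\kappa)$. So $\kappa\ge\eta/(3K)$. The cubic $v$ satisfies the identity
\[
\frac{v(s)-v(t)}{s-t}=\frac{v'(s)+v'(t)}2+\frac{(s-t)^2}2 .
\]
Apply $\log(1+w)\ge w-w^2$, valid for $w\ge-1/2$, in each coordinate. Apply Taylor's theorem to $\log f$, noting that $|v|\le1/20$. The result is
\[
\frac1p\log\frac{P_f(T\bm x,T\bm y)}{P_f(\bm x,\bm y)}\ge\epsilon\Big[\frac{z(\bm x,\bm y)}2-\frac32\{G_f(\bm x)+G_f(\bm y)\}\Big]-\frac{K\epsilon^2}4,
\]
which proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{T2}(b)}

Again all constants other than $c$ are absolute. Put $R=L/p_0$. The hypothesis reads $1\le R\le c\sqrt{p_0/\log p_0}$, so by taking $c$ small we may assume that $p_0$ is large. Set
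\[
m=\lceil\log p_0\rceil,\qquad \eta=\max\{b(\bm D),\sqrt{m/p}\}\le1,\qquad \epsilon=m/(p\eta)\le1 .
\]

Apply Lemma \ref{L3} with $f=1$ and $K=1$. Since $\epsilon p\eta=m$ and $\epsilon^2p\le m$, the map $T$ multiplies the term $V^{-2}$ of each retained pair by at most
\[
\exp(-\epsilon pz+12\epsilon p\eta+\epsilon^2p/2)\le\exp(-mz/\eta+12.5\,m).
\]
Next delete a uniformly random set $\mathcal S$ of $m$ coordinates. This multiplies the term by $\prod_{l\in\mathcal S}\{(T\bm x)_l-(T\bm y)_l\}^2$. By Maclaurin's inequality, the mean of this factor over $\mathcal S$ is at most $(2z)^m$. For all $z\ge0$ we have $z^me^{-mz/\eta}\le(\eta/e)^m$. Hence, for some $\mathcal S$, the resulting design in dimension $p-m$ has energy at most $(e^{13}\eta)^m\cE_p(n)$.

This design has at least $\eta n/3$ points. Since $\eta\ge(2p_0)^{-1/2}$ and $p_0$ is large, $\eta n/3\ge2n/p_0\ge e^{U-m}$. Writing $\Phi_q(u)=\log\cE_q(\lfloor e^u\rfloor)$, we have proved that
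\begin{equation}\label{eq:key}
m(13+\log\eta)\ge\Phi_{p-m}(U-m)-\Phi_p(U).
\end{equation}

By Lemma \ref{L1}, uniformly for $p_0/2\le q\le2p_0$ and $L/2\le u\le2L$,
\[
\Phi_q(u)=3u+q\log R+O(p_0).
\]
Averaging over $p$ telescopes, and gives
\[
\E\{\Phi_p(U)-\Phi_{p-m}(U)\}=\frac1{p_0}\sum_{j=0}^{m-1}\E\{\Phi_{2p_0-j}(U)-\Phi_{p_0-j}(U)\}=m\{\log R+O(1)\}.
\]
Similarly, for each $q$ in this range,
\[
\E\{\Phi_q(U)-\Phi_q(U-m)\}=\frac1L\int_0^m\{\Phi_q(2L-w)-\Phi_q(L-w)\}\,dw=O(m).
\]
Taking expectations in (\ref{eq:key}) therefore gives $\E\log(R\eta)\ge-C$.

On the other hand, $R\sqrt{m/p}\le2c$, and part (a) gives $\E(R\Delta_1)\le C$. So $\E(R\eta)\le C+2$, and the positive part of $\log(R\eta)$ has bounded mean. It follows that the negative part has mean at most an absolute constant $C'$. By Markov's inequality, with probability at least $1-\delta$ we have both
\[
R\eta\ge e^{-2C'/\delta}\quad\text{and}\quad R\Delta_1\le2C/\delta .
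\]
If $2c<e^{-2C'/\delta}$, the first inequality forces $\eta=b(\bm D)$. Finally, $p/\log n$ lies between $1/(2R)$ and $4/R$, and decreasing $c$ once more completes the proof. \qed

\subsection*{Proof of Theorem \ref{T3}}

Suppose that $k\ge2$ points in a rectangle of area $W$ have pairwise $V\ge1$. Then $W\ge1$, and we claim that
\begin{equation}\label{eq:plane}
k\le1+(W+4+4\log W)/\sqrt5 .
\end{equation}

Consider three of the points, ordered from left to right, with the middle one highest. Let the two steps be $(a,b)$ and $(c,-d)$, with $a,b,c,d>0$. The triangle has area $(ad+bc)/2$. Put $w=|ab-cd|$. As $ab\ge1$ and $cd\ge1$, we have $abcd\ge1+w$. As $|(a+c)(b-d)|\ge1$, we have $|bc-ad|\ge1-w$. Thus
\[
(ad+bc)^2=(bc-ad)^2+4abcd\ge(1-w)_+^2+4+4w\ge5,
\]
and the area is at least $\sqrt5/2$.

Join the $k$ points from left to right by a polygonal line. Call a point \emph{removable} if it has lower points on both sides in the original set. Remove these points in decreasing order of height, each time joining the two neighbors. When a point is removed, both its neighbors are lower, because a higher neighbor would itself have been removable. So each removal decreases the area under the line by at least $\sqrt5/2$.

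What remains is a descending chain followed by an ascending chain. Suppose the descending chain has $r\ge1$ steps, with widths $a_i$ and drops $b_i$. Using $a_ib_i\ge1$, $t\ge1+\log t$ and $a_r/a_1\le a_rb_1\le W$, the area under it is at least
\[
\sum_{i\le r}\frac{a_ib_i}2+\sum_{i<r}a_ib_{i+1}\ge\frac r2+\sum_{i<r}\frac{a_i}{a_{i+1}}\ge\frac{3r}2-1-\log W .
\]
The final bound also holds for $r=0$, and for the ascending chain. The number of removals plus the number of steps is $k-1$. Hence the area under the original line is at least $(k-1)\sqrt5/2-2-2\log W$. By reflection, the same holds for the area above it. Adding the two gives (\ref{eq:plane}).

The ring of integers of $\mathbb Q(\sqrt5)$ has covolume $\sqrt5$. As in Lemma \ref{L1}, an $MED_0$ therefore has $\psi_\infty\ge1/(\sqrt5\,n)$. Stretch one axis by $\sqrt5\,n$ and apply (\ref{eq:plane}). Every rectangle $B$ in the unit square then contains at most $n|B|+2\log n+4.5$ design points. The complement of an anchored rectangle is a union of two rectangles, so its count falls short of $n|B|$ by at most $4\log n+9$. \qed

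\subsection*{Proof of Theorem \ref{T4}}

Let $I^*=I(\mu_\phi)$. For a column $\bm t\in[0,1]^n$, let $J(\bm t)$ be the average of $\log\{\sqrt{\phi(t_i)\phi(t_j)}\,|t_i-t_j|\}$ over $i<j$. Truncating this kernel from below makes it continuous. So if $n\to\infty$ and the empirical distributions of the columns converge to $\mu$, then $\limsup J\le I(\mu)$. By compactness and uniqueness, $\max J\le I^*+o(1)$. Moreover, for each $\rho>0$ there is a $\kappa>0$ such that, for large $n$, every column at L\'evy distance at least $\rho$ from $\mu_\phi$ has $J\le I^*-\kappa$.

A minimum is at most an average, so $\log\psi_\alpha(\bm D)$ is at most the sum of $J$ over the $p$ columns of $\bm D$. It therefore suffices to find designs with $\log\psi_\alpha\ge p\{I^*-o(1)\}$.

Let $\mu$ be the law of $(1-\tau)X+\tau Y$, where $X\sim\mu_\phi$ and $Y$ is uniform and independent of $X$. Then $\mu$ has a bounded density and is a mixture of translates of a scaled copy of $\mu_\phi$. The functional $\iint\log|s-t|\,d\mu\,d\mu$ is concave on probability measures and invariant under translations. Hence, given $\epsilon>0$, we have $I(\mu)\ge I^*-\epsilon$ for small $\tau$.

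Draw all $np$ entries of a design independently from $\mu$. For each pair, $\log P_f$ is a sum of $p$ independent and identically distributed terms, with mean $I(\mu)$ and a finite moment generating function near zero. By Chernoff's bound, it is less than $p(I^*-2\epsilon)$ with probability at most $e^{-c'p}$, for some $c'>0$. Since $n^2e^{-c'p}\to0$, some design has $\log\psi_\infty\ge p(I^*-2\epsilon)$. Now use (\ref{eq:psi}) and $\log n=o(p)$. \qed

\subsection*{Proof of Theorem \ref{T5}}

Normalize $f$ to equal one at the center of the cube, so that $|\log f|\le Mp/2$. Let $\chi(u)$ be the maximum of $\log\psi_\alpha$ over designs with $\lfloor e^u\rfloor$ points. This function is nonincreasing. By Lemma \ref{L1} and (\ref{eq:psi}), $|\chi(u)|\le C_1p$ on $[1,Rp]$, where $C_1=3R+\log A+M/2$. Hence every pair in an optimal design has $V\ge e^{-(C_1+M/2)p}$. By the arithmetic-geometric mean inequality,
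\[
z\ge V^{2/p}\ge\zeta:=e^{-2C_1-M}.
\]

Put $K=1+M$, $\eta=\zeta/24$, $\epsilon=\zeta/(2K)$ and $w=\log(6K/\eta)$. Suppose that $u\in[1+w,Rp]$, and that some optimal design with $\lfloor e^u\rfloor$ points has $b_f\le\eta$. Lemma \ref{L3} gives a subset of at least $e^{u-w}$ points on which $T$ multiplies every $P_f$ by at least $\exp\{p\zeta^2/(16K)\}$. Deleting points does not decrease $\psi_\alpha$, so
\[
\chi(u-w)-\chi(u)\ge p\zeta^2/(16K).
\]
The left side is nonnegative for every $u\in[1+w,Rp]$, and its integral over this interval is at most $2wC_1p$. The set of such $u$ therefore has measure at most $32KwC_1/\zeta^2$. The theorem follows with $c=\eta$ and $C=w+32KwC_1/\zeta^2$. \qed

\end{document}
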